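# Differentially Private Empirical Distribution Functions in One Round: Nearly Tight Bounds and the Limits of Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parties who do not want to share their data can publish a private empirical cumulative distribution function (ECDF) by computing one noisy sum and smoothing the result. We ask how accurate any such method can be. Our bounds also cover all one-round protocols, with arbitrary trusted setup, that remain private when the server colludes with half of the parties.

Consider $n$ parties, a grid of $N=2^L$ points with $L$ large, and $\epsilon$-differential privacy with $\epsilon\le1$. Errors are root mean squares, measured in counts. If $\epsilon n\ge L^2$, the optimal pointwise error is $\Theta(L^{3/2}/\epsilon)$. If $\epsilon n\ge L^4$, the optimal maximum error is $\Theta(L^{3/2}\sqrt{\min\{L,\log\epsilon n\}}/\epsilon)$. For all smaller $n$ we determine both errors up to a factor $O((\log\log N)^{3/2})$, using a new mechanism that samples the levels of a tree. We prove corresponding bounds for $(\epsilon,\delta)$-privacy with $\delta\le(\epsilon/L)^2$. Finally, under pure privacy, two successive noisy sums achieve the maximum error of a trusted curator up to a constant factor.

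## 1 Introduction

In federated analytics, many parties each hold a sensitive value and want to learn a statistic of all values together. A convenient design is to let each party send a single message, to add up the messages securely, and to reveal only a noisy sum. Everything else is computed in public.

Barczewski, Mawass and Ramon [1] apply this design to the ECDF, from which one obtains quantiles, ROC curves and calibration statistics. On a grid of $N=2^L$ points they add noise organized in a binary tree [2,3], which gives error of order $L^{3/2}/\epsilon$ per count. They then smooth the curve and observe that this sometimes lowers the error. How much could be gained by better smoothing, by aggregating other statistics, or by a stronger cryptographic primitive?

Bairaktari, Dahl and Larsen [4] and Harrison and Leeman [5] recently proved that tree mechanisms are optimal for continual counting. This settles the question when there are enough data to fill the grid. A fine grid, however, has far more points than there are parties, and then their bounds are powers of $\log\epsilon n$ rather than of $\log N$. A trusted curator does profit from such sparsity. It achieves maximum error $O((L+\log^2n)/\epsilon)$ under pure privacy [6], and under approximate privacy its error depends on $N$ only through $\log^*N$ [7]. Lower bounds for non-interactive protocols are known in the local model [8,9], but they do not apply once messages are securely aggregated.

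We determine how much of this advantage survives in one round. Under the assumptions listed in Section 2, we contribute the following.

- We show that the pointwise error of [1] is optimal up to a constant as soon as $\epsilon n\ge L^2$. This holds against every noisy sum with any post-processing, and against every one-round protocol that tolerates $n/2$ colluders.
- We determine the optimal maximum error for $\epsilon n\ge L^4$. Here smoothing can improve the order of the error, and a linear-time smoother is optimal.
- For $L\le\epsilon n\le L^2$, we show that both errors are $\sqrt{nL/\epsilon}$ up to powers of $\log L$. Thus $O(L\log^3L/\epsilon)$ parties suffice for constant accuracy of the whole ECDF, whereas the guarantee of the tree mechanism needs order $L^{3/2}/\epsilon$.
- We extend these characterizations to approximate privacy.
- For maximum error under pure privacy, we match the curator with two noisy sums.
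- We show that the pointwise lower bound applies even if only the area under a ROC curve is published.

Section 2 defines the models and Section 3 states the main bounds. Section 4 describes the new mechanisms, Section 5 treats ROC curves, and Section 6 discusses limitations. The main proofs are in the appendix.

## 2 Preliminaries

Let $[n]=\{1,\dots,n\}$, and let $\mathbb I[\cdot]$ denote an indicator. Party $i$ holds $x_i\in[N]$. For a dataset $X=(x_1,\dots,x_n)$ we write
$$C(q)=|\{i:x_i\le q\}|,$$
so that the ECDF is $C/n$. The pointwise error and the maximum error of an estimate $\hat C$ are
$$\mathrm{err}_{\rm pt}=\max_{X,q}\Big(\mathbb E\,(\hat C(q)-C(q))^2\Big)^{1/2},\qquad \mathrm{err}_\infty=\max_X\Big(\mathbb E\max_q(\hat C(q)-C(q))^2\Big)^{1/2}.$$

**Definition 1 (differential privacy).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(X)\in E]\le e^\epsilon\Pr[\mathcal A(X')\in E]+\delta$ for all events $E$ and all $X,X'$ differing in one entry. If $\delta=0$, it is $\epsilon$-DP.

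Throughout, $N=2^L$ with $L$ larger than an absolute constant, and
$$n\ge2,\qquad 0<\epsilon\le1,\qquad 0\le\delta\le(\epsilon/L)^2.$$
All hidden constants are absolute. We put
$$\lambda=\min\{L,\ln(1/\delta)\},\qquad h=\min\{L,\log_2(2+\epsilon n)\},$$
so $\lambda=L$ under pure privacy.

**Definition 2 (additive mechanism).** An additive mechanism draws public randomness $\omega$ and a secret noise vector $Z$, independently of the data. It reveals $\omega$ and the real vector $Y=Z+\sum_i\phi_{\omega,i}(x_i)$, and outputs any randomized function of these. We call it $(\epsilon,\delta)$-DP if $(\omega,Y)$ is.

The kernels $\phi_{\omega,i}$, their dimension and the law of $Z$ are unrestricted. The private ECDF of [1], with or without smoothing, has this form.

**Definition 3 (one-round protocol).** A setup draws arbitrarily correlated $R_0,\dots,R_n$, independently of the data. Party $i$ sends one message, computed from $(x_i,R_i)$. A server computes the output from $R_0$ and the messages. The protocol is $(\epsilon,\delta)$-DP against $s$ colluders if, for each set $S$ of at most $s$ parties, the view consisting of $R_0$, $(R_i)_{i\in S}$ and the other parties' messages is $(\epsilon,\delta)$-DP in $(x_i)_{i\notin S}$.

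This is the communication pattern of non-interactive secure computation [10,11]. Resistance to collusion is a usual requirement in private aggregation [12] and in the shuffle model [13].

Additive mechanisms can be run in this model against any number of colluders. Work modulo a large number, let party $i$ send $\phi_{\omega,i}(x_i)+W_i$ with $W_i$ uniform, and give the server $Z-\sum_iW_i$. A coalition's view can be simulated from the noisy sum over the other parties. If outputs are clipped to $[0,n]$, the effect of wrap-around on the error vanishes as the modulus grows.

Our lower bounds use only one property of these models. Write the output as $\hat C(X;R)$, where $R$ collects all randomness.

**Definition 4 (replay privacy).** For $S\subseteq[n]$, the *table* of $S$ lists $\hat C(x'_S,x_{-S};R)$ for all $x'_S\in[N]^S$, with the same $R$. An algorithm is $s$-replay private if, whenever $|S|\le s$, this table is $(\epsilon,\delta)$-DP in $x_{-S}$.

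The table is the residual function of [10,11]. A one-round protocol that is private against $s$ colluders is $s$-replay private, because the coalition can recompute its messages for any inputs. A private additive mechanism is $s$-replay private for all $s$, because known terms of $Y$ can be exchanged for others.

## 3 Method

### 3.1 Private ECDFs in one round

Let $E_{\rm pt}$ and $E_\infty$ be the infima of the two errors over all $(\epsilon,\delta)$-DP additive mechanisms. Both theorems below also hold if the infima are taken over all one-round protocols that are $(\epsilon,\delta)$-DP against $\lfloor n/2\rfloor$ colluders. Define
$$\Phi(n)=\min\Big\{n,\ \sqrt{nL/\epsilon},\ L\sqrt\lambda/\epsilon\Big\}.$$

**Theorem 1.** *We have $E_{\rm pt}=\Omega(\Phi(n))$ and $E_{\rm pt}=O(\Phi(n)\log L)$. If $\epsilon n\ge L\lambda$, then*
$$E_{\rm pt}=\Theta\big(L\sqrt\lambda/\epsilon\big).$$

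**Theorem 2.** *If $\epsilon n\ge L^4$, then*
$$E_\infty=\Theta\big(L\sqrt{\lambda h}/\epsilon\big).$$
*Otherwise, $E_\infty=\Omega(\Phi(n))$ and $E_\infty=O(\Phi(n)\log^{3/2}L)$.*

The pointwise lower bound holds for coalitions of any size.

**Proposition 1.** *For $1\le s\le n$, every $s$-replay private algorithm has $\mathrm{err}_{\rm pt}=\Omega(\Phi(s))$.*

In particular, under pure privacy, $\lceil L^2/\epsilon\rceil$ colluders already force the error of the tree mechanism, however many honest parties there are.

The proofs are in Appendices A.3–A.5. The difficulty is that the error of a smoothed curve depends on the data, so the attacker cannot treat it as fixed noise. Filling the grid with random data would remove this dependence, but needs about $N$ parties. Our attacker instead uses different random data for each threshold $q$, placed at all scales around $q$. After averaging, the curve is the sum of a noise term that does not depend on the victim's value, a step at that value, and a controlled remainder.

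To locate the step, we use the four-ary tree scores of Harrison and Leeman [5], which are related to the decoders in [4,14]. For the maximum error we also adapt their telescoping argument. We apply it to a soft maximum, since sparse data constrain the noise only at most thresholds, not at all of them. The multi-scale distribution resembles the one used for the greater-than problem [15], and the remainder is bounded with Hájek's projection [16].

### 3.2 Optimal smoothing

Each $q\in[N-1]$ is the midpoint of a unique dyadic interval $(q^-,q^+]$. Given any curve $\hat C$, set $\tilde C(0)=0$ and $\tilde C(N)=n$. Then, going from long intervals to short ones, set
$$\tilde C(q)=\operatorname{median}\big(\tilde C(q^-),\hat C(q),\tilde C(q^+)\big).\tag{1}$$
This takes $O(N)$ operations in total, and a single value needs at most $L$ evaluations of $\hat C$.

**Lemma 1.** *The curve $\tilde C$ is non-decreasing. For every dataset and every integer $K\ge1$, there is a set $T$ of at most $2KL$ points such that, for every $\hat C$,*
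$$\max_q|\tilde C(q)-C(q)|\le n/K+\max_{q\in T}|\hat C(q)-C(q)|.$$

So only the errors at a fixed set of points matter. Applying (1) to the tree mechanism gives the tight upper bound in Theorem 2.

## 4 Algorithms

We view the dyadic intervals as the nodes of a binary tree of depth $L$. Let $c_v$ be the number of data points in node $v$. For $q<N$, the interval $[1,q]$ is the disjoint union of a set $\mathcal D(q)$ of nodes, with at most one node at each depth $1,\dots,L$. We always answer $n$ for $q=N$.

### 4.1 Sampling the levels of the tree

The tree mechanism divides its budget equally over all depths. When $n$ is small, most counts in $\mathcal D(q)$ lie below the noise level. It is then better to measure a few random depths precisely. This follows the idea of precision sampling [17], with the privacy budget as the cost of precision.

Let
$$p=\lfloor\log_2L\rfloor,\qquad b=4L(p+1)/\epsilon,\qquad \tau=2b\ln L.$$
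For $j=0,\dots,p$, put $b_j=2^{-j}b$, $\tau_j=2^{-j}\tau$ and $m_j=\lceil2^{-j}L\rceil$. Fix a smooth non-decreasing function $\kappa$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. We split a count according to its size using
$$\psi_0(y)=y\,\kappa(y/\tau),\qquad \psi_j(y)=y\big(\kappa(y/\tau_j)-\kappa(y/\tau_{j-1})\big)\quad(j\ge1).$$
Let $\psi_j^*=\psi_j-b_j^2\psi_j''$, which is the standard correction for Laplace noise [18].

**Algorithm 1.**

1. For each $j$, independently draw a public, uniformly random set $\Lambda_j\subseteq[L]$ of size $m_j$.
2. For each $j$ and each node $v$ with depth in $\Lambda_j$, reveal $y_{j,v}=c_v+\mathrm{Lap}(b_j)$.
3. Output the following estimate, clipped to $[0,n]$:
$$\hat C(q)=\sum_{j=0}^p\frac L{m_j}\sum_{v\in\mathcal D(q):\ \mathrm{depth}(v)\in\Lambda_j}\psi_j^*(y_{j,v}).$$

**Theorem 3.** *Algorithm 1 is an $\epsilon$-DP additive mechanism with $\mathrm{err}_{\rm pt}=O(\sqrt{nL/\epsilon}\,\log L)$. If $\epsilon n\le L^3$, there is also an $\epsilon$-DP additive mechanism with $\mathrm{err}_\infty=O(\sqrt{nL/\epsilon}\,\log^{3/2}L)$.*

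### 4.2 A second aggregation

The curator of [6] first partitions the grid into light intervals, using a sequential scan. We obtain such a partition from one noisy sum. Testing each noisy count separately would lose a factor $\log\epsilon n$, so we pool each count with those of its ancestors.

Let $w=\lceil\log_2\epsilon n\rceil$. If $\epsilon n\le L$ we output zero, and if $w\ge L$ we use the Laplace tree mechanism. Otherwise we run the following, now with $b=4L/\epsilon$ and $\tau=24b$.

**Algorithm 2.**

1. Reveal $c_v+\mathrm{Lap}(b)$ for all nodes other than the root.
2. Starting at the root, recursively split an internal node if its depth is less than $w$, or if the noisy counts of the node and its $w-1$ nearest ancestors sum to at least $w\tau$.
3. Run the Laplace tree mechanism with budget $\epsilon/2$, treating each resulting interval as one grid point.
4. Answer $q$ by the estimate at the last right endpoint not exceeding $q$, or by zero if there is none. Clip to $[0,n]$.

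**Theorem 4.** *This procedure is $\epsilon$-DP, uses at most two noisy sums, and has*
$$\mathrm{err}_\infty=O\big(\min\{n,(L+h^2)/\epsilon\}\big).$$
*No $\epsilon$-DP algorithm, even with a trusted curator, improves on this by more than a constant factor.*

For example, if $\epsilon n=2^{\sqrt L}$, the optimal maximum error is $\Theta(L^{7/4}/\epsilon)$ with one noisy sum and $\Theta(L/\epsilon)$ with two.

## 5 Application to the area under the ROC curve

A single number usually needs less noise than a whole curve. If the labels are public and both classes contain a constant fraction of the parties, the area under the ROC curve (AUC) has sensitivity $O(1/n)$. A curator can therefore publish it with error $O(1/(\epsilon n))$. In one round this is impossible.

**Corollary 1.** *Let $4$ divide $n$, and let the labels be public, with $3n/4$ positives and $n/4$ negatives. Consider an estimate of the AUC given by an $(\epsilon,\delta)$-DP additive mechanism, or by a one-round protocol that is $(\epsilon,\delta)$-DP against $n/2$ colluders. Its worst-case root mean squared error is $\Omega(\Phi(n)/n)$.*

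*Proof.* As in [1], low scores indicate positives. Given $x_i,q\in[N/2]$, give the $i$-th positive the score $2x_i-1$ and give all negatives the score $2q$. The AUC is then $C(q)/(3n/4)$. Running the estimator for all $q$ with the same randomness therefore estimates $C$.

For a set $S$ of at most $n/4$ positives, the table of this algorithm is part of the original table of $S$ together with all negatives. Hence the algorithm is $(n/4)$-replay private, and Proposition 1 applies on the grid $[N/2]$. ∎

Under pure privacy with $\epsilon n\ge L^2$, this bound is $\Omega(L^{3/2}/(\epsilon n))$. That is the order of the pointwise error with which the whole ECDF can be published.

## 6 Discussion

For $\epsilon n\ge L^2$ and pure privacy, neither smoothing nor a more elaborate collusion-resistant one-round protocol improves the order of the pointwise error of tree noise. Gains are possible for the maximum error, for small datasets, and with a second round.

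These results are asymptotic. The constants in the lower bounds are poor, we have not run experiments, and we have not optimized communication. Privacy is information-theoretic. Non-colluding servers that jointly emulate a curator are outside our model, as are bounds on error quantiles rather than root mean squares.

Two questions remain. The first is whether the factors $\log\log N$ for small datasets are necessary. The second is to find upper bounds that interpolate between the curator and the tree mechanism when only very small coalitions must be tolerated.

## A Proofs

### A.1 Proof of Lemma 1 and analysis of the tree mechanism

*Proof of Lemma 1.* Each new value lies between the values of its two neighbours, so $\tilde C$ is non-decreasing. Since $\tilde C(q)\le\max\{\hat C(q),\tilde C(q^-)\}$ and $C(q^-)\le C(q)$,
$$\tilde C(q)-C(q)\le\max\{\hat C(q)-C(q),\ \tilde C(q^-)-C(q^-)\}.$$
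A symmetric lower bound holds with $q^+$. By induction, $|\tilde C(q)-C(q)|$ is at most the largest error of $\hat C$ at the midpoints visited by a binary search for $q$. There are at most $L$ such midpoints.

For $i\in[K]$ let $a_i=\min\{q:C(q)\ge in/K\}$. Let $T$ contain the midpoints visited in the searches for all $a_i$ and $a_i-1$. Every $q$ lies between two points of $\{0,N\}\cup\{a_i,a_i-1:i\in[K]\}$ whose true counts differ by at most $n/K$. The claim follows because $C$ and $\tilde C$ are both non-decreasing. ∎

The tree mechanism reveals all non-root counts with independent noise and sums them over $\mathcal D(q)$. The counts have $\ell_1$-sensitivity $2L$ and $\ell_2$-sensitivity $\sqrt{2L}$. If $\lambda=L$, we use $\mathrm{Lap}(2L/\epsilon)$ noise. Otherwise we use the Gaussian mechanism, with standard deviation $O(\sqrt{L\lambda}/\epsilon)$.

In both cases there is $b=O(\sqrt{L\lambda}/\epsilon)$ such that each noise variable $\eta$ satisfies $\mathbb Ee^{y\eta}\le e^{y^2b^2/2}$ for $|y|\le1/b$. A sum of at most $L$ of them exceeds $b(\sqrt{2Lz}+2z)$ in absolute value with probability at most $2e^{-z}$. A union bound and integration give, for any nonempty $T\subseteq[N]$,
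$$\Big(\mathbb E\max_{q\in T}(\hat C(q)-C(q))^2\Big)^{1/2}=O\Big(L\sqrt{\lambda\log(2|T|)}/\epsilon\Big).\tag{2}$$
Here we used $\log|T|=O(L)$. For Laplace noise, (2) holds with $\lambda=L$ at every depth $L\ge1$.

In particular, $\mathrm{err}_{\rm pt}=O(L\sqrt\lambda/\epsilon)$. If $\epsilon n\ge L$, apply Lemma 1 with $K=\lceil\epsilon n\rceil$. Then $\log(2|T|)=O(h)$, so the smoothed curve has
$$\mathrm{err}_\infty=O\big(L\sqrt{\lambda h}/\epsilon\big).\tag{3}$$

### A.2 Proof of Theorem 3

*Privacy.* For fixed sets $\Lambda_j$, the privacy loss is at most $\sum_j2m_j/b_j\le(p+1)4L/b=\epsilon$.

*Bias.* We analyze the estimate before clipping. Integrating by parts twice gives $\mathbb E\psi_j^*(c+\mathrm{Lap}(b_j))=\psi_j(c)$. Hence
$$\mathbb E\hat C(q)=\sum_{v\in\mathcal D(q)}c_v\,\kappa(c_v/\tau_p).$$
Each term differs from $c_v$ by at most $2\tau_p\le4\tau/L$. The bias is therefore at most $4\tau$.

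*Variance.* Terms with different $j$ are independent. For equal $j$, the inclusion indicators of different depths have non-positive covariance, and $\psi_j(c_v)\ge0$. So the variance is at most the sum of the variances of the terms $(j,v)$. We claim that each of these is
$$O\big(2^j\tau_j^2\,(\mathbb I[c_v\ge\tau_j/2]+1/L)\big).\tag{4}$$

For $j\ge1$, the function $\psi_j^*$ vanishes outside $[\tau_j,4\tau_j]$. It is $O(\tau_j)$ in absolute value, because $\psi_j''=O(1/\tau_j)$ and $b_j\le\tau_j$. If $c_v<\tau_j/2$, the noisy count reaches $\tau_j$ with probability at most $e^{-\tau/(2b)}=1/L$. Since $L/m_j\le2^j$, this gives (4).

For $j=0$, all depths are used. The function $\psi_0^*$ is $O(1)$-Lipschitz and vanishes below $\tau$. So the variance is always $O(b^2)$. If $c_v<\tau/2$, it is $O(\mathbb E(\mathrm{Lap}(b)-\tau/2)_+^2)=O(b^2/L)$. Again (4) holds.

As $2^j\tau_j^2=\tau\tau_j$, summing (4) over $j$ gives $O(\tau c_v+\tau^2/L)$. The at most $L$ counts in $\mathcal D(q)$ sum to at most $n$, so the mean squared error is $O(\tau n+\tau^2)$. After clipping it is also at most $n^2$, and hence it is $O(\tau n)$. Finally, $\tau=O(L\log^2L/\epsilon)$.

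*Maximum error.* Run an odd number $\rho=\Theta(\log L)$ of independent copies, with $\rho\ge32\ln L$ and budget $\epsilon/\rho$ each. Each copy has pointwise error at most some $E_0=O(\sqrt{nL/\epsilon}\log^{3/2}L)$. By the Chebyshev and Hoeffding inequalities, their median at a given point has error above $2E_0$ with probability at most $e^{-\rho/8}\le L^{-4}$.

Smooth the medians by (1) and apply Lemma 1 with $K=L$. The maximum error is at most $2E_0+n/L$ except with probability $2L^{-2}$, and it is always at most $n$. Thus $\mathrm{err}_\infty=O(E_0+n/L)$. When $\epsilon n\le L^3$, we have $n/L\le\sqrt{nL/\epsilon}$. ∎

### A.3 Tools for the lower bounds

Let $\ell=\lfloor L/4\rfloor$. We identify $U=\{0,1,2,3\}^\ell$, ordered lexicographically, with a block of consecutive grid points. In Appendices A.3–A.5, $x_j$ denotes the $j$-th digit of $x\in U$, and $x_{<j}$ its prefix of length $j-1$. A prefix $v$ also denotes the set of its extensions, and $\langle f\rangle_v$ is the mean of $f$ on that set.

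Let
$$u_0=\lceil10^{-5}\lambda/\epsilon\rceil,\qquad 1\le u\le u_0,\qquad J=\epsilon u+3.$$
Since $2\ln L\le\lambda\le L$ and $L$ is large,
$$J\le\min\{\lambda,\ \ell/2500\}.\tag{5}$$
A *group* consists of $u$ parties holding the same value. Define $\sigma(1)=1$, $\sigma(3)=-1$ and $\sigma(0)=\sigma(2)=0$.

**Lemma 2.** *Consider an $s$-replay private algorithm and a set $S$ of at most $s$ parties. Let one group outside $S$ hold a uniform $x\in U$, and let the other parties outside $S$ hold fixed values. For each prefix $v$, let $D_v$ be a real function of the table $\Gamma$ of $S$. Put*
$$\Sigma=\sum_{j=1}^\ell\sigma(x_j)D_{x_{<j}},\qquad Q=\sum_{j=1}^\ell\sigma(x_j)^2D_{x_{<j}}^2.$$
*If $\mathbb EQ<\infty$, then $\mathbb E\Sigma\le\sqrt{2J\,\mathbb EQ}$.*

*Proof.* We first show that $I(x;\Gamma)\le J$, in nats. Let $P_x$ be the law of $\Gamma$ given $x$, and let $\bar P$ be the average of these laws. Group privacy gives $P_x(E)\le e^{\epsilon u}\bar P(E)+\delta'$ for all events $E$, where
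$$\delta'\le(\delta/\epsilon)e^{\epsilon u}\le e\sqrt\delta/\epsilon\le e/L.$$
Here we used $\epsilon u\le\lambda/2+1$.

For $E=\{dP_x/d\bar P>2e^{\epsilon u}\}$ we get $P_x(E)\le P_x(E)/2+\delta'$, so $P_x(E)\le2\delta'$. The density never exceeds $|U|\le2^{L/2}$. Hence
$$\mathrm{KL}(P_x\|\bar P)\le\epsilon u+\ln2+2\delta'\ln|U|\le J.$$

Now let $a_j=\mathbb E[\sigma(x_j)\mid\Gamma,x_{<j},x_j\bmod2]$. This is zero when $x_j$ is even. Given $x_{<j}$ and that $x_j$ is odd, $\sigma(x_j)$ is a uniform sign. By Pinsker's inequality,
$$\mathbb Ea_j^2\le2I(x_j;\Gamma\mid x_{<j},x_j\bmod2)\le2I(x_j;\Gamma\mid x_{<j}).$$
The chain rule gives $\sum_j\mathbb Ea_j^2\le2J$. Finally, $\mathbb E\Sigma=\sum_j\mathbb E[a_j\sigma(x_j)^2D_{x_{<j}}]$, and Cauchy–Schwarz completes the proof. ∎

For $q\in U$, define a distribution $\mu_q$ on $U$ as follows. Choose $j\in[\ell]$ uniformly and copy the first $j-1$ digits of $q$. Choose digit $j$ uniformly from the two digits whose parity differs from that of $q_j$. Choose the remaining digits uniformly.

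We have $\mu_q(x)=\mu_x(q)$. So drawing $q$ uniformly and $x\sim\mu_q$ is the same as drawing $x$ uniformly and $q\sim\mu_x$. We write $\mathbb E_\mu$ for expectation over this pair and the independent randomness $R$.

We also use the following fact, which is Bessel's inequality for the orthogonal spaces of centered functions of each variable. If $V_1,\dots,V_t$ are independent and $G$ is square integrable, then
$$\sum_i\operatorname{Var}(\mathbb E[G\mid V_i])\le\mathbb EG^2.\tag{6}$$

### A.4 Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* Let $u=\min\{s,u_0\}$, $t=\lfloor s/u\rfloor$ and $k=\mathrm{err}_{\rm pt}/u$. We show that
$$k=\Omega\Big(\min\big\{t,\ \sqrt{\ell t/J},\ \ell/\sqrt J\big\}\Big).\tag{7}$$
We may assume $k\le t/32$. Form $t$ groups, and give all other parties the value $N$.

*A signed kernel.* Let $\sigma'(2)=1$, $\sigma'(0)=-1$ and $\sigma'(1)=\sigma'(3)=0$. For $x\ne q$ with first differing digit $j$, put $\chi(x,q)=\sigma(x_j)\sigma'(q_j)$. Write $d_v(f)=\langle f\rangle_{v2}-\langle f\rangle_{v0}$. The definition of $\mu$ gives
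$$\mathbb E_{x\sim\mu_q}\chi(x,q)=0,\qquad \sum_j\sigma(x_j)d_{x_{<j}}(f)=2\ell\,\mathbb E_{q\sim\mu_x}[\chi(x,q)f(q)].\tag{8}$$

*Random data around a threshold.* Fix $\theta\in[-\frac12,\frac12]$. Draw $q$ uniformly, and draw the values of the $t$ groups independently from $(1+\theta\chi(\cdot,q))\mu_q$. Let $G=(\hat C(q)-C(q))/u$, so that $\mathbb EG^2\le k^2$.

Let $\xi(q)=\mathbb E[G\mid R,q]$. Let $\xi(q)+r_i(q,x)$ be the same expectation with the value of group $i$ set to $x$. Both $\xi$ and $r_i$ depend on $R$ and $\theta$. Apply (6) conditionally on $(R,q)$ and use $1+\theta\chi\ge\frac12$. Together with Jensen's inequality, this gives
$$\mathbb E\xi(q)^2\le k^2,\qquad\sum_i\mathbb E_\mu r_i^2\le2k^2.\tag{9}$$

The function $\Psi(\theta)=\mathbb EG$ is a polynomial with $|\Psi|\le k$ on $[-\frac12,\frac12]$. Differentiating the product measure and using the first identity in (8), we get $\Psi'(\theta)=\sum_i\mathbb E_\mu[\chi r_i]$. By the mean value theorem we can fix $\theta$ such that
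$$\sum_i\mathbb E_\mu[\chi r_i]\ge-2k.\tag{10}$$

*The attack.* Let group $i$ hold a uniform $x$, and let $S$ consist of the other groups. For each $q$, the attacker takes the table entries at $q$ and subtracts the known count of the parties outside group $i$. It averages over the values of the other groups, distributed as above, and divides by $u$. The result is
$$f_i(q)=\xi(q)+\mathbb I[x\le q]+r_i(q,x).$$
Apply Lemma 2 with $D_v=d_v(f_i)$, and call the resulting sums $\Sigma_i$ and $Q_i$.

Since $\xi$ is independent of $x$, it contributes zero to $\mathbb E\Sigma_i$. The step $\mathbb I[x\le\cdot]$ has $d_{x_{<j}}=1$ if $x_j=1$, and $d_{x_{<j}}=0$ if $x_j=3$. So it contributes $\ell/4$. By (8) and (10),
$$\frac1t\sum_i\mathbb E\Sigma_i\ge\frac\ell4-\frac{4\ell k}t\ge\frac\ell8.$$

We bound $Q_i$ by treating the three parts of $f_i$ separately.

- The variance of the four child means of $\xi$ at $v$ is at least $d_v(\xi)^2/8$. Along a uniform path, the expectations of these variances sum to the variance of $\xi$ on $U$. Hence $\mathbb E\sum_j\sigma(x_j)^2d_{x_{<j}}(\xi)^2\le4k^2$.
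- For the step, the corresponding expectation is $\ell/4$.
- We have $d_v(r_i)^2\le2\langle r_i^2\rangle_{v0}+2\langle r_i^2\rangle_{v2}$. So for $r_i$ the expectation is at most $4\ell\,\mathbb E_\mu r_i^2$.

Lemma 2, concavity of the square root and (9) now give
$$\frac{\ell^2}{128J}\le\frac1t\sum_i\mathbb EQ_i\le12k^2+\frac{3\ell}4+\frac{24\ell k^2}t.$$
By (5), the term $3\ell/4$ is at most half of the left side. This proves (7).

If $s<u_0$, then $u=s$ and $t=1$, and (7) gives error $\Omega(s)$. Otherwise $ut\ge s/2$, $u/J=\Omega(1/\epsilon)$ and $u/\sqrt J=\Omega(\sqrt\lambda/\epsilon)$. Multiplying (7) by $u$ gives $\Omega(\Phi(s))$. ∎

*Proof of Theorem 1.* The lower bound is Proposition 1 with $s=\lfloor n/2\rfloor$. For the upper bound, take the best of the zero estimate, Theorem 3 and (2). If $\epsilon n\ge L\lambda$, then $\Phi(n)=L\sqrt\lambda/\epsilon$, which (2) attains. ∎

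### A.5 Proof of Theorem 2

Suppose first that $\epsilon n<L^4$. The lower bound follows from Theorem 1. For the upper bound, use the zero estimate if $\epsilon n\le L$, and Theorem 3 if $L<\epsilon n\le L\lambda$. Otherwise use (3), where $h=O(\log L)$.

Now let $\epsilon n\ge L^4$. The upper bound is (3). For the lower bound, let $s=\lfloor n/2\rfloor$ and $u=u_0$, and put
$$K=\Big\lfloor\min\big\{e^{\ell/3},\sqrt{\epsilon s/L^3}\big\}\Big\rfloor,\qquad H=\ln K,\qquad k=\frac{\ell\sqrt{H/J}}{6000},\qquad t=\lceil Kk^2\rceil.$$
Since $\epsilon s/L^3\ge(\epsilon n)^{1/4}/3$, we have $H=\Omega(h)$. Both $K$ and $k$ tend to infinity with $L$. Also $K4^\ell\le N$ and $Ktu\le2K^2k^2u\le s$.

By (5), $uk=\Omega(L\sqrt{\lambda h}/\epsilon)$. It therefore suffices to derive a contradiction from an $s$-replay private algorithm with $\mathrm{err}_\infty\le uk$.

**Step 1: random data around many thresholds.** Place $K$ disjoint copies of $U$ in the grid. Independently in each copy $m$, draw a uniform threshold $q_m$ and the values of $t$ groups, i.i.d. from $\mu_{q_m}$. All other parties hold $N$. Let
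$$G_m=(\hat C(q_m)-C(q_m))/u,\qquad M=\max_m|G_m|,$$
so that $\mathbb EM^2\le k^2$.

Put $B=\mathbb E[M\mid R]$. By (6), applied conditionally on $R$, there is a copy $m$ for which $\zeta(q)=\mathbb E[M\mid R,q_m=q]-B$ satisfies $\mathbb E\zeta^2\le k^2/K$. Fix this copy and let $\xi(q)=\mathbb E[G_m\mid R,q_m=q]$. Then $|\xi|\le B+\zeta$.

Call $R$ *good* if $B\le2k$. By Chebyshev's inequality, for uniform $q$,
$$\Pr[R\text{ good}]\ge\tfrac34,\qquad\Pr[R\text{ good and }|\xi(q)|>3k]\le1/K.\tag{11}$$

For each group of copy $m$, define $r(q,x)$ as in Appendix A.4: it is the change in $\xi(q)$ when the value of that group is set to $x$. By (6), applied conditionally on $(R,q_m)$, some group has $\mathbb E_\mu r^2\le k^2/t\le1/K$.

Let this group hold a uniform $x$, and let $S$ consist of all other groups. The attacker averages the table as before, now also over the other thresholds, and obtains
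$$f(q)=\xi(q)+\mathbb I[x\le q]+r(q,x).$$

**Step 2: soft maxima.** Write $[y]_a$ for $y$ clipped to $[-a,a]$. Let $\beta=H/(36k)$ and
$$P_v(g)=\beta^{-1}\ln\langle e^{\beta g}\rangle_v.$$
This functional is monotone and satisfies $P_v(g+1)=P_v(g)+1$. If $g$ and $g'$ take values in $[-4k,4k+1]$, then
$$|P_v(g)-P_v(g')|\le K^{1/4}\langle|g-g'|\rangle_v.\tag{12}$$
Indeed, the derivative along the segment from $g$ to $g'$ is an average of $g'-g$ under a density bounded by $e^{9\beta k}=K^{1/4}$.

Let $\bar\xi=[\xi]_{4k}$ and $\Delta_v=P_{v2}(\bar\xi)-P_{v0}(\bar\xi)$. With $p_a=P_{va}(\bar\xi)$, two applications of the AM–GM inequality give
$$\frac14\sum_ae^{\beta p_a}\ge\frac12e^{\beta(p_0+p_2)/2}\cosh\frac{\beta\Delta_v}2+\frac12e^{\beta(p_1+p_3)/2}\ge e^{\beta\sum_ap_a/4}\sqrt{\cosh\frac{\beta\Delta_v}2}.$$
Therefore
$$P_v(\bar\xi)-\frac14\sum_aP_{va}(\bar\xi)\ge\frac1{2\beta}\ln\cosh\frac{\beta\Delta_v}2.\tag{13}$$

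Set
$$z=\frac{120k}{\sqrt{H\ell}}=\frac{\sqrt{\ell/J}}{50}.$$
Then $z\ge1$ by (5), and $\beta z\le2$ because $H\le\ell/3$. Since $\ln\cosh y\ge y^2/3$ on $[0,1]$, the right side of (13) is at least $\beta z^2/24$ whenever $|\Delta_v|>z$.

Along a uniform path, the expectations of the left side of (13) telescope to $P_\emptyset(\bar\xi)-\langle\bar\xi\rangle_\emptyset\le8k$. So for every $R$,
$$\mathbb E_x\big|\{j:|\Delta_{x_{<j}}|>z\}\big|\le\frac{192k}{\beta z^2}\le\frac\ell2.\tag{14}$$

**Step 3: the score.** Let $g=[f]_{4k}$, and apply Lemma 2 with
$$D_v=\big[P_{v2}(g)-P_{v0}(g)\big]_{z+1}.$$
Since $Q\le\ell(z+1)^2\le4\ell z^2$,
$$\mathbb E\Sigma\le2z\sqrt{2J\ell}=\frac{\sqrt2}{25}\,\ell<\frac\ell{16}.\tag{15}$$

We now bound $\mathbb E\Sigma$ from below. Let $\Sigma^*$ be the same score computed from $g^*=[\xi+\mathbb I[x\le\cdot]]_{4k}$. As $|g-g^*|\le|r|$, inequality (12) gives
$$\mathbb E|\Sigma-\Sigma^*|\le2\ell K^{1/4}\,\mathbb E_\mu|r|\le2\ell K^{-1/4}.\tag{16}$$

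Put $\gamma_v=P_{v2}([\xi+1]_{4k})-P_{v2}(\bar\xi)$, which lies in $[0,1]$. Let $v=x_{<j}$. The $j$-th term of $\Sigma^*$ is $[\Delta_v+\gamma_v]_{z+1}$ if $x_j=1$, it is $-[\Delta_v]_{z+1}$ if $x_j=3$, and it is zero otherwise. Its expectation given $(R,v)$ is therefore non-negative, and it is at least
$$\tfrac14\big(\mathbb I[|\Delta_v|\le z]-(1-\gamma_v)\big).\tag{17}$$

The functions $\bar\xi+1$ and $[\xi+1]_{4k}$ differ by at most $1$, and they agree wherever $|\xi|\le3k$. By (12),
$$1-\gamma_v\le K^{1/4}\big\langle\mathbb I[|\xi|>3k]\big\rangle_{v2}.$$
At each depth, the sets $v2$ make up a quarter of $U$. So (11) gives
$$\mathbb E\big[\mathbb I[R\text{ good}]\,(1-\gamma_v)\big]\le4K^{-3/4}.$$

Use (17) when $R$ is good, and non-negativity otherwise. With (11), (14) and (16), we obtain
$$\mathbb E\Sigma\ge\frac{3\ell}{32}-\ell K^{-3/4}-2\ell K^{-1/4}\ge\frac\ell{16}$$
for large $L$. This contradicts (15). ∎

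### A.6 Proof of Theorem 4

*Upper bound.* The case $\epsilon n\le L$ is immediate, and the case $w\ge L$ follows from (2). In the remaining case, each of the two sums is $\epsilon/2$-DP, so the procedure is $\epsilon$-DP by composition.

Let $\mathcal H$ consist of the root and all nodes with $c_v\ge\tau/2$. This set is closed under taking ancestors, and $|\mathcal H|\le1+2nL/\tau\le2^w$. Let $\mathcal H^+$ contain all nodes at most $w$ levels below a node of $\mathcal H$. Then $|\mathcal H^+|\le2^{2w+1}$.

The *window* of a node of depth at least $w$ consists of the node and its $w-1$ nearest ancestors. Since $\mathbb Ee^{\mathrm{Lap}(b)/(2b)}=4/3$, the total noise in a window is at least $w\tau/2$ in absolute value with probability at most $2(4/3)^we^{-6w}$. Hence, except with probability $4\cdot2^{-6w}$, this happens for no node of $\mathcal H^+$. The exceptional event adds at most $4n^22^{-6w}\le4/\epsilon^2$ to the mean squared error.

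Outside this event, consider a node exactly $w$ levels below its lowest ancestor in $\mathcal H$. All counts in its window are below $\tau/2$, so it is not split. The recursion therefore stays in $\mathcal H^+$ and produces at most $2^{2w+1}$ intervals. By (2), the second sum contributes error $O(w^2/\epsilon)$.

Every final interval that is not a single point has a true window sum below $3w\tau/2$. Its own count is the smallest in that window, so it is below $3\tau/2$. Step 4 thus adds error $O(L/\epsilon)$, and the total is $O((L+h^2)/\epsilon)$.

*Lower bound.* This part combines known arguments. Put $u=\min\{n,\lfloor L/(2\epsilon)\rfloor\}$ parties at a point $x\in[N-1]$ and the others at $N$. If $\mathrm{err}_\infty\le u/4$, the output identifies $x$ with probability at least $3/4$. Group privacy then gives $1\ge\frac34(N-1)e^{-L/2}$, which is false. So the error is $\Omega(\min\{n,L/\epsilon\})$. This suffices when $h$ is bounded.

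Otherwise we use [5, Theorem 1]: for $\epsilon\le1$ and $\epsilon m$ larger than an absolute constant, every $\epsilon$-DP algorithm for the prefix sums of $m$ bits has expected maximum error $\Omega(\log^2(\epsilon m)/\epsilon)$ on some input.

Let $a=\lceil1/\epsilon\rceil$ and $m=\min\{n,a(N-1)\}$. Give party $i\le m$ the value $\lceil i/a\rceil$ if bit $i$ is one, and give every other party the value $N$. Then $C(\lceil i/a\rceil)$ is within $a$ of the $i$-th prefix sum. Since $\epsilon m\ge\min\{\epsilon n,N-1\}$, we get $\mathrm{err}_\infty=\Omega(h^2/\epsilon)$. The two lower bounds together prove the claim. ∎
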